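# On polynomially long plateaus in two-layer linear networks with many outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Small initialization gives a two-layer linear network a low-rank hidden layer, but it slows training. This paper asks whether the worst-case slowdown is logarithmic or polynomial in $1/\gamma$, for gradient flow on the square loss started from an orthogonal hidden layer of scale $\gamma$ and a zero output layer. The main result is a lower bound. For every small $\gamma$, we construct a realizable regression problem, with input covariance at least the identity and a target of nuclear norm at most 2, whose loss stays near $1/2$ from time 1 until time $\gamma^{-c}$. Here $c>0$ is a small absolute constant, and the dimension, the number of outputs and the condition number are polynomial in $1/\gamma$. Upper bounds complete the picture for realizable targets of bounded norm. Time $O(1/\gamma)$ always suffices for constant accuracy, and with a single output the worst-case time is $\Theta(\log(1/\gamma))$.

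## 1 Introduction

A network started near the origin learns in stages, with plateaus of the loss between them. For two-layer linear networks, a short argument predicts how long a plateau lasts. A neuron of size $\sqrt\gamma$ facing an input-output correlation $\sigma$ grows like $e^{\sigma t}$, so it becomes visible after a time of about $\log(1/\gamma)/(2\sigma)$ [Saxe et al., 2014].

Varre et al. [2023] show what a small $\gamma$ buys: with $k$ outputs, all but $k$ singular values of the hidden layer remain equal to $\sqrt{2\gamma}$. They also give two estimates of its cost. For whitened data they recover the logarithmic time. For arbitrary data and one output, they obtain a $1/t$ rate that does not involve the conditioning of the data, with a constant polynomial in $1/\gamma$.

They leave open the dynamics of vector regression with non-whitened data. In that setting they prove that the singular values of the predictor follow a mirror flow for the hyperbolic entropy. The matrix mirror flow with this potential needs only logarithmic time on every dataset. One might therefore expect the polynomial constant to be an artifact of the proof.

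We show that it is an artifact for one output and that it is unavoidable for many.

(i) In Theorem 3.1, we construct, for each small $\gamma$, an ill-conditioned problem with many outputs on which a feature of correlation one remains unlearned until time $\gamma^{-c}$.

(ii) In Corollary 3.1, we show that the same problem is solved in logarithmic time by the matrix mirror flow, and also by training one network per output.

(iii) In Theorem 3.2, we extend the conditioning-free rate to any number of outputs. For one output we replace its polynomial constant by an asymptotically optimal logarithm. We also show that bounded conditioning rules out polynomial plateaus.

Section 1.1 discusses related work and Section 2 fixes the setting. Section 3 states the results, and Section 4 discusses extensions and limitations. Complete proofs are in the appendix.

### 1.1 Related Work

A first line of work finds logarithmic time scales. These are known for whitened or nearly commuting data [Saxe et al., 2014, Gidel et al., 2019, Varre et al., 2023], for matrix factorization [Ye and Du, 2021], and under restricted isometry [Stöger and Soltanolkotabi, 2021]. Martin et al. [2026] derive them in a high-dimensional limit, and Kunin et al. [2025] conjecture jump times of this order for fixed non-commuting data. Our lower bound is consistent with these statements. It shows that the logarithmic scale is not uniform over datasets, even after the target norm and the smallest input variance are normalized.

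A second line obtains rates on all data from the imbalance between the layers [Min et al., 2021, Zhang and Peyré, 2026]. In our setting it gives $\mathcal L(t)\le \mathcal L(0)e^{-4\gamma\lambda t}$, where $\lambda$ is the least positive eigenvalue of the input covariance. Al Mamun et al. [2026] prove that such rates are exact in the worst case, using targets that tend to the initial predictor. Xiong et al. [2024] prove an initialization-dependent lower bound for overparametrized matrix sensing, at errors that vanish with the initialization scale. In our construction both the target and the error have size one.

Slow escape from saddles is also known for specially designed non-convex functions [Du et al., 2017] and for linear networks of large depth [Shamir, 2019]. We know of no earlier polynomial lower bound at constant error for a two-layer linear network with isotropic initialization and a target of bounded norm.

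Our proofs borrow several ideas. The conservation law is classical [Du et al., 2018]. The closed equation for Gram matrices and its indefinite orthogonal structure appear in Zhang and Peyré [2026]. Lemma 3.2 adapts the "improve or localize" principle of Jin et al. [2018]. The scalar bound uses the dual of the mirror potential of Varre et al. [2023], which builds on Azulay et al. [2021]. Cancelling a drift by sign reversals is the principle of the spin echo [Hahn, 1950].

## 2 Preliminaries and problem setup

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a $p\times p'$ matrix, $\sigma_{\min}$ is the least of its $\min(p,p')$ singular values. The constants in $O(\cdot)$ are absolute.

**Vector regression.** The inputs are $X\in\mathbb R^{n\times d}$ and the labels are $Y\in\mathbb R^{n\times k}$. We assume throughout that the problem is realizable, and write $\beta_*$ for the interpolator of least Frobenius norm. For a predictor $\beta\in\mathbb R^{d\times k}$, set
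$$\Sigma=X^\top X,\qquad \mathcal L=\tfrac12\|X\beta-Y\|_F^2,\qquad R=\Sigma(\beta_*-\beta).$$

**Gradient flow.** The network is $\beta=W_1W_2$, with $W_1\in\mathbb R^{d\times l}$, $W_2\in\mathbb R^{l\times k}$ and $l\ge d$. It evolves by
$$\dot W_1=RW_2^\top,\qquad \dot W_2=W_1^\top R. \tag{2.1}$$
We write $\mathcal L(t)$ for the loss along the flow.

**Initialization.** We use the initialization $I_\gamma$ of Varre et al. [2023], namely $W_1(0)W_1(0)^\top=2\gamma I_d$ and $W_2(0)=0$.

## 3 Main result: the worst-case cost of small initialization

### 3.1 A polynomial lower bound

Let $e_d\in\mathbb R^d$ and $e_k\in\mathbb R^k$ be the last coordinate vectors.

**Theorem 3.1.** *There are absolute constants $c,\gamma_0>0$, with $\gamma_0^c\le1/4$, such that for every $\gamma\in(0,\gamma_0)$ there is a dataset with $k<d=n\le4\gamma^{-c}$ and the following properties.*

*(i) The covariance satisfies $I\preceq\Sigma\preceq\gamma^{-2}I$ and $\Sigma e_d=e_d$.*

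*(ii) The target satisfies $(\beta_*)_{dk}=1$ and $\|\beta_*-e_de_k^\top\|_*\le\gamma^c$.*

*(iii) At every width $l\ge d$, the flow (2.1) started from $I_\gamma$ satisfies*
$$|\beta_{dk}(t)|\le\sqrt\gamma\quad\text{for }0\le t\le\gamma^{-c},\qquad \left|\mathcal L(t)-\tfrac12\right|\le\gamma^c\quad\text{for }1\le t\le\gamma^{-c}.$$

**Interpretation of the theorem.** Up to a small error, the target copies input $d$ to output $k$. That input has unit variance and is uncorrelated with the others. The negative gradient $R_{dk}$ stays within $\sqrt\gamma$ of one throughout the plateau. The usual argument would have this feature learned at time $\frac12\log(1/\gamma)$, yet it is still absent at time $\gamma^{-c}$. In particular, no bound on the training time for this normalized class can be polylogarithmic in $1/\gamma$, the dimensions and the condition number together.

**Comparison with mirror flow.** Define $\Psi_\gamma(\beta)=\sum_i\psi(\sigma_i(\beta))$, where $\psi(0)=0$ and $\psi'(x)=\frac12\sinh^{-1}(x/\gamma)$. This is the spectral hyperbolic entropy [Ghai et al., 2020]. Its mirror flow moves singular values by the same rule as the network [Varre et al., 2023, Theorem 3.2(a) and the proof of Lemma C.13]. The two dynamics nevertheless have exponentially different training times.

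**Corollary 3.1.** *On the dataset of Theorem 3.1, each of the following has loss at most $\sinh^{-1}(2/\gamma)/(2t)$ at time $t$:*

*(a) the mirror flow $\frac{d}{dt}\nabla\Psi_\gamma(\beta)=R$ started from $\beta(0)=0$;*

*(b) $k$ separate networks, one per output, each trained from $I_\gamma$.*

Part (b) shows that the delay comes from sharing the hidden layer.

### 3.2 Upper bounds

**Theorem 3.2.** *Consider the flow (2.1) started from $I_\gamma$ on any realizable dataset, and let $t>0$.*

*(a) **Any number of outputs.***
$$\mathcal L(t)\le\frac{\|\beta_*\|_F^2}{2\gamma t}.$$

*(b) **One output.** If $k=1$, then*
$$\mathcal L(t)\le\frac{\|\beta_*\|}{4t}\sinh^{-1}\!\left(\frac{\|\beta_*\|}{\gamma}\right).$$
*The constant $1/4$ is optimal as $\gamma\to0$.*

*(c) **Bounded conditioning.** If $I\preceq\Sigma\preceq\kappa I$, $\|\beta_*\|_*\le2$, $\gamma\le1/2$ and $t\ge1$, then*
$$\mathcal L(t)=O\big(\kappa\log(\kappa/\gamma)\,t^{-1/4}\big).$$

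**Discussion.** For $k=1$ and a target of unit norm, Lemma C.8 of Varre et al. [2023] gives a rate of order $\gamma^{-1/2}/t$. Part (b) improves the dependence on $\gamma$ exponentially. Theorem 3.1 shows that no such improvement holds for all $k$.

The table gives the worst-case time to reach loss $1/4$, as $\gamma\to0$, over realizable datasets with $\|\beta_*\|_*\le2$.

| Datasets | Worst-case time |
|---|---|
| One output, any covariance | $\Theta(\log(1/\gamma))$ |
| Any number of outputs, $I\preceq\Sigma\preceq\kappa I$ | $O(\kappa^4\log^4(\kappa/\gamma))$ |
| Any number of outputs, any covariance | between $\gamma^{-c}$ and $8/\gamma$ |

By the second row, the example in Theorem 3.1 must depend on $\gamma$ and must have a polynomially large condition number.

### 3.3 Sketch of the proofs

We first pass to an equivalent network of width $k$.

**Lemma 3.1.** *Let $U\in\mathbb R^{d\times k}$ and $V\in\mathbb R^{k\times k}$ solve*
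$$\dot U=RV^\top,\quad \dot V=U^\top R,\quad R=\Sigma(\beta_*-UV),\quad U(0)=0,\quad V(0)=\sqrt{2\gamma}\,I.$$
*Then $UV$ is the predictor of (2.1) started from $I_\gamma$, and*
$$VV^\top=2\gamma I+U^\top U,\qquad -\dot{\mathcal L}=\|\dot U\|_F^2+\|\dot V\|_F^2. \tag{3.1}$$
*Moreover, $\|U\|_F^2\le\min\{\|\beta_*\|_F^2/(2\gamma),\ \sqrt d\,\|\beta_*\|_F\}$, and $\|U_i\|^2\le\|\beta_i\|$ for every block $i$ of rows.*

The next lemma expresses that a large gradient cannot persist unless it keeps changing.

**Lemma 3.2.** *If $\|V\|^2\le M$ on $[0,T]$, then*
$$\int_0^T\|R\|\,dt\le\log(9M/\gamma)\Big(1+\big(18\|\Sigma\|^2M\mathcal L(0)T^3\big)^{1/4}\Big).$$

The lower bound therefore needs a source of repeated change. Suppose for the moment that we may use a moving target. For an integer $N$, put $m=N^{10}$, let $e$ be the last coordinate vector of $\mathbb R^{N+1}$, and define
$$Z(t)=\Big[\ m^2\operatorname{diag}\big(t-j/N\big)_{j=1}^N\ \ \Big|\ \ m\mathbf 1\ \Big]\in\mathbb R^{N\times(N+1)}. \tag{3.2}$$
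The continuous unit vector spanning $\ker Z(t)$ is close to $\pm e$ most of the time, and it changes sign near each time $j/N$.

Take a network with $N+1$ neurons that tracks $Z(t)$ and has one further input with correlation $N$ to the output $e$. Tracking occupies $N$ neurons. The output weights of the spare neuron lie along $\ker Z(t)$, so they change sign $N$ times. Each reversal undoes the growth of the preceding interval. As a result, the weights $a$ on the further input stay polynomial in $N$, where they would otherwise reach $e^N$.

**Lemma 3.3.** *Let $N$ be sufficiently large and $[t_0,\tau]\subset[0,1]$. Let $A\in\mathbb R^{N\times(N+1)}$, $a\in\mathbb R^{N+1}$ and $B\in\mathbb R^{(N+1)\times(N+1)}$ be $C^1$ on this interval and satisfy, with $F=m^2(Z-AB)$,*
$$\dot A=FB^\top+\xi_1,\qquad \dot a=NBe+\xi_2,\qquad \dot B=A^\top F+Nae^\top+\xi_3. \tag{3.3}$$
*Put $\xi=\sum_i\|\xi_i\|$. Assume that $\int_{t_0}^\tau\xi\,dt\le m^{-4}$, and that $\|A\|$, $\|a\|$ and $\|BB^\top-I\|$ are at most $m^{-4}$ at time $t_0$. Then $\|B\|\le3m$ and $\|a\|\le N^3$ on $[t_0,\tau]$.*

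**An outline of the proof of Theorem 3.1.** It remains to produce the moving target from a fixed dataset. We add $N$ outputs that are fitted almost immediately on the high-variance inputs, by $N$ large neurons. Low-variance inputs then tilt these neurons at a nearly constant speed. The tilt creates an error proportional to $t$, which the small neurons must cancel. Their effective target is $Z(t)$, and Lemma 3.3 applies.

## 4 Further thoughts and perspectives

**Random initialization.** The plateau does not rely on the output layer starting at zero.

**Proposition 4.1.** *Fix $\gamma$ and the dataset of Theorem 3.1. Draw the entries of $W_1(0)$ and $W_2(0)$ independently from centered Gaussians of variances $2\gamma_1/l$ and $2\gamma_2/l$, where $\gamma_1,\gamma_2\ge0$ and $\gamma_1+\gamma_2=\gamma$. Then $\mathbb P\big(\mathcal L(\gamma^{-c})>1/4\big)\to1$ as $l\to\infty$.*

**Limitations and Future Work.** We establish that the worst case is polynomial, but we do not find its exponent. Our $c$ is very small, while the upper bound has exponent one. The number of outputs in the construction grows as $\gamma\to0$, and the case of a fixed $k\ge2$ remains open. Proposition 4.1 gives no bound on the width required. Finally, the dataset is adversarial, and we make no claim about typical data.

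## Organization

Appendix A derives the main results from Lemmas 3.1–3.3. Appendix B proves those lemmas.

We use one elementary fact repeatedly. If $\dot E=-PE-EP'+f$ with symmetric $P\succeq pI$ and $P'\succeq p'I$, then almost everywhere
$$\tfrac{d}{dt}\|E\|\le-(p+p')\|E\|+\|f\|. \tag{$*$}$$
Indeed, $E(t+\epsilon)=(I-\epsilon P)E(t)(I-\epsilon P')+\epsilon f+o(\epsilon)$.

## A Main Proofs

### A.1 Proof of Theorem 3.1

We work with $(U,V)$ from Lemma 3.1. We first take $2\gamma=1$ and $t\in[0,1]$, and rescale at the end.

**The data.** Let $N$ be large, and set
$$m=N^{10},\qquad \eta=m^{-11},\qquad \mu=m^4\eta^{-2},\qquad K=[\,I_N\mid0\,]\in\mathbb R^{N\times(N+1)}.$$
Thus $Z(t)=Z(0)+m^2tK$. Let $S\ge m^q$, where the absolute constant $q\ge53$ is chosen last.

Split the $d=3N+1$ rows into blocks $1,2,3,4$ of sizes $N,N,N,1$. Write $f$ for blocks 1 and 2 together, and $o$ for blocks 3 and 4 together. Split the $k=2N+1$ columns into blocks $s$ and $w$ of sizes $N$ and $N+1$. For example, $V=[V_s\mid V_w]$ and $\beta_{2w}=U_2V_w$. Define
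$$\Sigma=\Sigma_f\oplus\frac\eta S I_{N+1},\qquad 
\Sigma_f=\begin{pmatrix}I&\mu I\\ \mu I&(\mu^2+m^2)I\end{pmatrix},\qquad
\beta_*=\begin{pmatrix}SI&0\\0&Z(0)\\SI&-SK\\0&(NS/\eta)\,e^\top\end{pmatrix}.$$
The trace and determinant of the underlying $2\times2$ matrix give $m^{-51}I\preceq\Sigma_f\preceq m^{53}I$. With $\Delta=\beta_*-\beta$,
$$\begin{aligned}
R_1&=\Delta_1+\mu\Delta_2, & R_2&=\mu R_1+m^2\Delta_2,\\
R_3&=\eta[\,I\mid-K\,]-\tfrac\eta S\beta_3,\qquad & R_4&=[\,0\mid Ne^\top]-\tfrac\eta S\beta_4.
\end{aligned} \tag{A.1}$$

We write $x\lesssim y$ if $x\le m^Cy$ for an absolute constant $C$ independent of $q$, and $\tilde O(y)$ for a term of norm $\lesssim y$. Operator and Frobenius norms are equivalent in this notation. Taking $q$ large makes each $\tilde O(S^{-1/10})$ term smaller than any prescribed power of $1/m$. We do this finitely many times.

Let $\tau\le1$ be maximal such that $\|V_w\|\le m^2$ on $[0,\tau]$. Steps 1–5 show that $\tau=1$. Put $T=S^{-1/2}$ and $t_0=3T$.

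**Step 1: crude bounds.** Since $\|\beta_*\|_F\lesssim S$, Lemma 3.1 gives $\|U\|,\|V\|\lesssim\sqrt S$. Hence $\|R_o\|\lesssim1$ and $\|U_o(t)\|\lesssim t\sqrt S$. Applying $(*)$ to $\dot U_4=Ne^\top V_w^\top-\frac\eta SU_4VV^\top$ gives
$$\|U_4\|\le Nm^2\quad\text{on }[0,\tau]. \tag{A.2}$$
For $t\le\min(\tau,t_0)$ we have $\|U_o\|\lesssim1$. Completing the square,
$$\tfrac12\tfrac d{dt}\|V_w\|_F^2=\langle\beta_w,R_w\rangle\le\tfrac14\langle\beta_{*fw},\Sigma_f\beta_{*fw}\rangle+\langle U_oV_w,R_{ow}\rangle\lesssim1.$$
Therefore $\tau>t_0$, and
$$\|V_w(t_0)\|_F^2\le N+1+\tilde O(S^{-1/2}). \tag{A.3}$$

**Step 2: the large entries of rows $f$ are fitted by time $t_0$.** Apply Lemma 3.2 with $M\lesssim S$ and $\mathcal L(0)\lesssim S^2$. It gives
$$\int_0^T\|R\|\,dt\lesssim S^{3/8}\log S\lesssim S^{2/5}.$$
So $\|R\|\lesssim S^{9/10}$ at some time in $[0,T]$. At that time,
$$\mathcal L=\tfrac12\langle R_f,\Sigma_f^{-1}R_f\rangle+\tfrac{\eta}{2S}\|\Delta_o\|_F^2\lesssim S^{9/5}.$$
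The loss is nonincreasing, so $\|\Delta_f\|\lesssim S^{9/10}$ for all $t\ge T$.

Put $\hat U=U_1+\mu U_2$. Since $\hat UV_s=SI-R_{1s}$, we obtain
$$\sigma_{\min}(\hat U)\gtrsim\sqrt S,\qquad\sigma_{\min}(V_s)\gtrsim\sqrt S\qquad(t\ge T). \tag{A.4}$$

On $[T,\tau]$ we have $\|R_{fw}\|\lesssim\sqrt S$. Thus the last two terms in
$$\dot\beta_{fs}=R_{fs}V_s^\top V_s+U_fU_f^\top R_{fs}+R_{fw}V_w^\top V_s+U_fU_o^\top R_{os}$$
are $\tilde O(S)$. Let $\phi=\langle\Delta_{fs},\Sigma_f\Delta_{fs}\rangle$. By (A.4) and Young's inequality,
$$\dot\phi=-2\langle R_{fs},\dot\beta_{fs}\rangle\le-m^{-C}S\phi+m^CS.$$
Hence $\|\Delta_{fs}\|\lesssim1$ on $[2T,\tau]$. On this interval Lemma 3.1 gives $\|U_2\|^2\le\|\Delta_{2s}\|+m^2\|U_2\|$, so $\|U_2\|,\|\Delta_{2w}\|\lesssim1$.

Now differentiate $R_{1w}=\mu Z(0)-\hat UV_w$, using
$$\dot{\hat U}=(R_1+\mu R_2)V^\top=\tilde O(\sqrt S),\qquad 
\dot V_w=\hat U^\top R_{1w}+m^2U_2^\top\Delta_{2w}+U_3^\top R_{3w}+U_4^\top R_{4w}.$$
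On $[2T,\tau]$ this yields
$$\dot R_{1w}=-\hat U\hat U^\top R_{1w}-\hat UU_3^\top R_{3w}+\tilde O(\sqrt S). \tag{A.5}$$
The second term is $\tilde O(S)$. By $(*)$ and (A.4), $\|R_{1w}\|\lesssim1$ from time $3T$ onward. Altogether,
$$\|\Delta_f\|,\ \|R\|,\ \|U_2\|\lesssim1\quad\text{on }[t_0,\tau]. \tag{A.6}$$

**Step 3: the large neurons barely move.** At time $t_0$, the blocks $U_2$, $U_o$ and $V_w$ are $\tilde O(1)$. By (3.1) and (A.6),
$$V_sV_s^\top=U_1^\top U_1+\tilde O(1),\qquad U_1V_s=SI+\tilde O(1).$$
It follows that $(V_s^\top V_s)^2$ and $(U_1U_1^\top)^2$ both equal $S^2I+\tilde O(S)$. Hence $V_s^\top V_s$ and $U_1U_1^\top$ equal $SI+\tilde O(1)$. Expanding $(U_1^\top-V_s)^\top(U_1^\top-V_s)$ then gives $U_1^\top-V_s=\tilde O(1)$.

Let $Q$ be the value of $V_s(V_s^\top V_s)^{-1/2}$ at time $t_0$. It has orthonormal columns, and both $V_s(t_0)$ and $U_1(t_0)^\top$ equal $\sqrt S\,Q+\tilde O(1)$.

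For $t\in[t_0,\tau]$, put $\mathcal D=\mathcal L(t_0)-\mathcal L(t)$. By (3.1) and Cauchy–Schwarz, the path of $(U,V)$ on $[t_0,t]$ has length at most $\sqrt{\mathcal D}$. So $\|V_s\|\le2\sqrt S+\sqrt{\mathcal D}$ on this interval. Applying $(*)$ to
$$\dot U_3=\eta V_s^\top-\eta KV_w^\top-\tfrac\eta SU_3VV^\top \tag{A.7}$$
gives $\|U_3\|\le\eta(3\sqrt S+\sqrt{\mathcal D})$.

The loss carried by rows $o$ equals
$$\frac{N^2S}{2\eta}+N\eta S-\eta\operatorname{tr}(U_3V_s)+\eta\langle K,U_3V_w\rangle-NU_4V_we+\frac\eta{2S}\|\beta_o\|_F^2.$$
At time $t_0$, the last four terms are $\tilde O(\sqrt S)$ and rows $f$ carry a loss $\tilde O(1)$. Thus
$$\mathcal L(t_0)=\frac{N^2S}{2\eta}+N\eta S+\tilde O(\sqrt S)\le\frac{N^2S}{\eta}\Big(\frac12+\eta\Big). \tag{A.8}$$
At time $t$, the terms containing $V_w$ are still $\tilde O(\sqrt S)$. Dropping the last term and the loss of rows $f$, which are nonnegative, we get
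$$\mathcal D\le\eta\operatorname{tr}(U_3V_s)+\tilde O(\sqrt S)\le N\eta^2\big(3\sqrt S+\sqrt{\mathcal D}\big)^2+\tilde O(\sqrt S).$$
Therefore $\mathcal D=O(N\eta^2S)$.

Use this length bound, the relation $\hat U=U_1+\tilde O(1)$, and the integral of (A.7). On $[t_0,\tau]$ they give
$$V_s,\ U_1^\top,\ \hat U^\top=\sqrt S\,\big(Q+O(N\eta)\big),\qquad U_3^\top=\eta\sqrt S\,\big(tQ+O(N\eta)\big). \tag{A.9}$$
Finally, $R_sV_s^\top=\dot U-R_wV_w^\top=\dot U+\tilde O(1)$ and $\sigma_{\min}(V_s)\ge\sqrt S/2$. The length bound therefore also gives
$$\int_{t_0}^\tau\|R_s\|\,dt=O(N\eta). \tag{A.10}$$

**Step 4: the moving target appears.** By (A.1),
$$R_{3w}=-\eta K+\tilde O(S^{-1/2}),\qquad R_{4w}=Ne^\top+\tilde O(S^{-1}).$$
With (A.9), this gives $U_3^\top R_{3w}=-\eta^2t\,\hat U^\top K+O(N\eta^3\sqrt S)$. Setting $E_1=R_{1w}-\eta^2tK$, equation (A.5) becomes
$$\dot E_1=-\hat U\hat U^\top E_1+O(N\eta^3S).$$
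Here $\hat U\hat U^\top\succeq(S/2)I$ and $E_1(t_0)=\tilde O(1)$. By $(*)$, $\int_{t_0}^\tau\|E_1\|\,dt=O(N\eta^3)$.

Since $\mu\eta^2=m^4$, the formula for $R_2$ in (A.1) now reads
$$R_{2w}=m^2\big(Z(t)-\beta_{2w}\big)+\mu E_1,\qquad \int_{t_0}^\tau\|\mu E_1\|\,dt=O(Nm^4\eta). \tag{A.11}$$
We also have $\int_{t_0}^\tau(\|R_{1w}\|+\|R_{3w}\|)\,dt=O(\eta)$.

**Step 5: the small neurons satisfy Lemma 3.3.** Complete $Q$ to an orthogonal matrix $[Q\mid H]$, and set
$$A=U_2H,\qquad a=H^\top U_4^\top,\qquad B=H^\top V_w.$$
By (3.1),
$$(H^\top V)(H^\top V)^\top=I+(UH)^\top(UH). \tag{A.12}$$
At time $t_0$ we have $H^\top V_s=0$. Taking traces in (A.12) and using (A.3) gives $\|U(t_0)H\|\lesssim S^{-1/4}$. The initial conditions of Lemma 3.3 follow.

Next, $\frac d{dt}H^\top V_s=(UH)^\top R_s$, and $\|UH\|\le\|H^\top V\|\le m^2+\|H^\top V_s\|$. Grönwall's inequality and (A.10) give
$$\|UH\|\le\|H^\top V\|\le2m^2\quad\text{on }[t_0,\tau].$$
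Thus $U_1Q\,Q^\top V_w=\beta_{1w}-U_1HB=\tilde O(1)$. Since $U_1Q=\sqrt S(I+O(N\eta))$, we obtain
$$\|Q^\top V_w\|\lesssim S^{-1/2},\qquad \beta_{2w}=AB+\tilde O(S^{-1/2}).$$

Let $\bar R$ have blocks $\bar R_{2w}=m^2(Z-AB)$ and $\bar R_{4w}=Ne^\top$, with all other blocks zero. The last display, (A.10) and Step 4 show that
$$\int_{t_0}^\tau\|R-\bar R\|\,dt=O(Nm^4\eta).$$
We have $\frac d{dt}(UH)=R(H^\top V)^\top$ and $\frac d{dt}(H^\top V)=(UH)^\top R$. Hence $(A,a,B)$ satisfies (3.3) with
$$\int_{t_0}^\tau\xi\,dt=O(Nm^6\eta)\le m^{-4}.$$
Lemma 3.3 gives $\|V_w\|\le3m+1<m^2$ on $[t_0,\tau]$. By maximality, $\tau=1$. With (A.2),
$$|\beta_{dk}(t)|=|U_4V_we|\le Nm^4\qquad(0\le t\le1). \tag{A.13}$$

**Step 6: rescaling.** Set $c=1/(112+10q)$. Given a small $\gamma$, choose
$$N=\lceil\gamma^{-c}\rceil,\qquad S=\frac{\eta}{2N\gamma}.$$
For small $\gamma$ we have $2N^{111+10q}\le1/\gamma$, which is the condition $S\ge m^q$. Define
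$$\Sigma'=\frac S\eta\Sigma,\qquad\beta_*'=2\gamma\beta_*,\qquad X=(\Sigma')^{1/2},\qquad Y=X\beta_*'.$$
Since $2\gamma S/\eta=1/N$, the flow of Lemma 3.1 for these data at scale $\gamma$ is $\sqrt{2\gamma}\,(U,V)(t/N)$. Its loss is $\frac{\eta}{N^2S}\mathcal L(t/N)$.

Property (i) follows from $m^{53}\le S/\eta\le1/\gamma$ and the bounds on $\Sigma_f$.

For (ii), the $(d,k)$ entry of $\beta_*'$ is $2\gamma NS/\eta=1$. The rest of the matrix has nuclear norm at most $2\gamma(3NS+2Nm^2)\le4\eta\le\gamma^c$.

For (iii), (A.13) bounds the $(d,k)$ entry of the rescaled predictor by $2\gamma N^{41}\le\sqrt\gamma$ up to time $N$. As $\Sigma'\succeq I$, the loss is then at least $\frac12(1-\sqrt\gamma)^2\ge\frac12-\gamma^c$. By (A.8), it is at most $\frac12+\eta$ from time $Nt_0\le1$ onward. ∎

### A.2 Proof of Theorem 3.2

Put $b=\|\beta_*\|_F$. We may assume $b>0$.

**(a)** By Lemma 3.1, both $\|U\|_F$ and $\|\beta_*V^{-1}\|_F$ are at most $b/\sqrt{2\gamma}$. Hence
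$$2\mathcal L=\langle R,\beta_*-UV\rangle=\langle\dot U,\beta_*V^{-1}-U\rangle\le\frac{2b}{\sqrt{2\gamma}}\|\dot U\|_F.$$
Thus $\dot{\mathcal L}\le-2\gamma\mathcal L^2/b^2$, which integrates to the claim.

**(b)** Here $V=\sqrt{2\gamma+\|U\|^2}$ is a scalar. Let
$$\Phi=\langle\beta_*,U\rangle-\tfrac13\big(V^3-(2\gamma)^{3/2}\big).$$
As a function of $U$, $\Phi$ is concave with gradient $\beta_*-UV$. So $\dot\Phi=2V\mathcal L$, and $0\le\Phi\le b\|U\|$ along the flow. In particular $V\ge\sqrt{2\gamma+\Phi^2/b^2}$.

The maximizer of $\Phi$ has norm $u_*$, where $u_*\sqrt{2\gamma+u_*^2}=b$. Hence $\Phi\le bu_*$, and
$$2t\mathcal L(t)\le\int_0^t\frac{\dot\Phi}{V}\le\int_0^{bu_*}\frac{dx}{\sqrt{2\gamma+x^2/b^2}}=b\sinh^{-1}\frac{u_*}{\sqrt{2\gamma}}=\frac b2\sinh^{-1}\frac b\gamma.$$

For optimality, take $d=k=1$ and $X=Y=1$. Then $\dot\beta=2\sqrt{\beta^2+\gamma^2}\,(1-\beta)$, so $\beta(t)\le\gamma\sinh2t$. For $\epsilon\in(0,1)$ and $t=\frac12\sinh^{-1}(\epsilon/\gamma)$, this gives
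$$t\mathcal L(t)\ge\tfrac14(1-\epsilon)^2\sinh^{-1}(\epsilon/\gamma).$$
Let $\gamma\to0$ and then $\epsilon\to0$. The choice $\epsilon=1/4$ gives the lower bound in the first row of the table.

**(c)** We have $\mathcal L(0)\le2\kappa$, so $\|\beta-\beta_*\|_F\le2\sqrt\kappa$ at all times. By Lemma 3.1, $\|V\|^2\le2\gamma+\|\beta\|\le5\sqrt\kappa$. Integrating
$$2\mathcal L=\langle R,\beta_*\rangle-\tfrac12\tfrac d{dt}\|U\|_F^2$$
gives $t\mathcal L(t)\le\int_0^t\|R\|$. Lemma 3.2 then yields
$$\mathcal L(t)=O\Big(\log(\kappa/\gamma)\big(t^{-1}+\kappa^{7/8}t^{-1/4}\big)\Big).\qquad∎$$

### A.3 Proofs of Corollary 3.1 and Proposition 4.1

**Corollary 3.1(a).** Along the mirror flow, the loss is nonincreasing and the Bregman divergence $D_{\Psi_\gamma}(\beta_*,\beta)$ has derivative $-2\mathcal L$. Therefore
$$2t\mathcal L(t)\le\Psi_\gamma(\beta_*)\le\tfrac12\|\beta_*\|_*\sinh^{-1}(\|\beta_*\|/\gamma)\le\sinh^{-1}(2/\gamma).$$

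**Corollary 3.1(b).** The column norms of $\beta_*$ sum to at most $1+\sqrt k\,\gamma^c\le2$. Apply Theorem 3.2(b) to each column and add the bounds. ∎

**Proposition 4.1.** As $l\to\infty$, the initial value of $(W_1W_1^\top,W_2^\top W_2,W_1W_2)$ tends in probability to $(2\gamma_1I,2\gamma_2I,0)$. By the shift invariance of system (B.1) below, this limit generates the same predictor as $I_\gamma$. Continuous dependence on initial conditions over $[0,\gamma^{-c}]$ finishes the proof. ∎

## B Supporting Lemmas

### B.1 Proof of Lemma 3.1

Both flows exist for all time, because they are gradient flows of smooth nonnegative functions. The triple $(G_1,G_2,\beta)=(W_1W_1^\top,W_2^\top W_2,W_1W_2)$ solves the closed system
$$\dot G_1=R\beta^\top+\beta R^\top,\qquad\dot G_2=R^\top\beta+\beta^\top R,\qquad\dot\beta=G_1R+RG_2. \tag{B.1}$$
This system is invariant under $(G_1,G_2)\mapsto(G_1+xI,G_2-xI)$. So $(UU^\top+2\gamma I,\ V^\top V-2\gamma I,\ UV)$ solves it with the same initial value, and $\beta=UV$. Differentiation gives (3.1).

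For a block of rows, (3.1) gives $\beta_i\beta_i^\top=U_iVV^\top U_i^\top\succeq(U_iU_i^\top)^2$. Hence $\|U_i\|^2\le\|\beta_i\|$.

Now let $x$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$, and put $u=U^\top x$. Then
$$\tfrac d{dt}\|u\|^2=2\lambda\langle\beta^\top x,(\beta_*-\beta)^\top x\rangle,\qquad\|\beta^\top x\|^2\ge2\gamma\|u\|^2+\|u\|^4.$$
So $\|u\|$ cannot increase while $2\gamma\|u\|^2+\|u\|^4>\|\beta_*^\top x\|^2$. Since $u(0)=0$, this strict inequality never holds. Thus
$$\|u\|^2\le\min\big\{\|\beta_*^\top x\|^2/(2\gamma),\ \|\beta_*^\top x\|\big\}.$$
Sum over an orthonormal eigenbasis. ∎

### B.2 Proof of Lemma 3.2

Let
$$G=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I_d&0\\0&-I_k\end{pmatrix},\qquad\Theta=\begin{pmatrix}U\\V^\top\end{pmatrix},$$
and let $\dot\Gamma=G\Gamma$ with $\Gamma(0)=I$. Since $GJ+JG=0$, we have $\Gamma^{-1}=J\Gamma^\top J$. The last $k$ columns of $\Gamma$ are $\Theta/\sqrt{2\gamma}$, so $\Gamma\Gamma^\top=J+\Theta\Theta^\top/\gamma$. Consequently,
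$$\|\Gamma\|^2=\|\Gamma^{-1}\|^2\le3M/\gamma.$$

Cut $[0,T]$ into consecutive intervals $[s_i,s_i+\tau_i]$ on which $\int\|R(t)-R(s_i)\|\,dt=1/3$, allowing a smaller value on a final interval. The Dyson series gives
$$\big\|\Gamma(s_i+\tau_i)\Gamma(s_i)^{-1}-e^{\tau_iG(s_i)}\big\|\le(e^{1/3}-1)\,e^{\tau_i\|R(s_i)\|}.$$
Since $\|e^{\tau_iG(s_i)}\|=e^{\tau_i\|R(s_i)\|}$, it follows that $\tau_i\|R(s_i)\|\le\log(6M/\gamma)$. Each interval therefore contributes at most $\log(9M/\gamma)$ to $\int\|R\|$.

It remains to count the intervals. By (3.1), $\|\dot R\|\le\|\Sigma\|\sqrt{-2M\dot{\mathcal L}}$. If the loss drops by $\delta_i$ on a full interval, Cauchy–Schwarz gives
$$\tfrac13\le\tau_i\|\Sigma\|\sqrt{2M\tau_i\delta_i},\qquad\text{so}\qquad1\le\big(18\|\Sigma\|^2M\big)^{1/4}\tau_i^{3/4}\delta_i^{1/4}.$$
Sum over $i$ and apply Hölder's inequality, with $\sum\tau_i\le T$ and $\sum\delta_i\le\mathcal L(0)$. There are at most $(18\|\Sigma\|^2M\mathcal L(0)T^3)^{1/4}$ full intervals. ∎

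### B.3 Proof of Lemma 3.3

**The moving target.** Put $r(t)=\min_{1\le j\le N}|t-j/N|$ and $\omega=m+m^2r$. On $[0,1]$ we have $m\le\omega\le m^2$, $\|Z\|\le2m^2$ and $\|\dot Z\|=m^2$. The function $r$ has at most $2N$ affine pieces, each of slope $\pm1$. Hence
$$\int_0^1\omega^{-1}dt=O(Nm^{-2}\log N),\qquad\int_0^1\omega^{-3/2}dt=O(Nm^{-5/2}). \tag{B.2}$$

We claim that $\sigma_{\min}(Z)\ge\omega/3$. The diagonal block gives $\sigma_{\min}(Z)\ge m^2r$, so it suffices to prove $\sigma_{\min}(Z)\ge m/2$. Take a unit vector $x\in\mathbb R^N$. Let $j/N$ be nearest to $t$, and let $x'$ collect the coordinates other than $x_j$.

- If $\|x'\|\ge1/(4\sqrt N)$, the diagonal block gives $\|Z^\top x\|\ge m^2/(8N^{3/2})\ge m/2$.
- Otherwise $|\sum_ix_i|\ge3/4-1/4$, and the last column gives $\|Z^\top x\|\ge m/2$.

This proves the claim.

Let $p(t)=\prod_j(t-j/N)$ and $\chi=\operatorname{sign}p$. The vector
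$$p(t)\left(\Big(\frac{-1}{m(t-j/N)}\Big)_{j=1}^N,\ 1\right)$$
extends to a nowhere-vanishing polynomial vector that spans $\ker Z(t)$. Its normalization $\nu(t)$ is continuous. Away from the times $j/N$,
$$\|\nu-\chi e\|\le\min\{2,\ \sqrt N/(mr)\}\le3\sqrt N\,m/\omega. \tag{B.3}$$
The sign $\chi$ alternates on intervals of length $1/N$. So its integral over any subinterval of $[0,1]$ has absolute value at most $1/N$.

**Tracking.** Work on the largest interval starting at $t_0$ on which
$$\|A\|,\|B\|\le3m,\qquad\|a\|\le N^3. \tag{B.4}$$
It suffices to show that these inequalities are strict there. Statements below about later times are void if the interval ends first.

Let $D=BB^\top-A^\top A-aa^\top$. All terms of $\dot D$ cancel except those containing a $\xi_i$, so $D=I+O(m^{-3})$. In particular,
$$B^\top B\succeq\tfrac12I,\qquad(AB)(AB)^\top\succeq(AA^\top)^2. \tag{B.5}$$

Put $E=Z-AB$ and $\sigma=\sigma_{\min}(A)$. Then
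$$\dot E=-m^2(AA^\top E+EB^\top B)+\dot Z-NAae^\top-\xi_1B-A\xi_3,$$
and $(*)$ gives
$$\tfrac d{dt}\|E\|\le-m^2(\sigma^2+\tfrac12)\|E\|+2m^2+3m\xi. \tag{B.6}$$
Thus $\|E\|\le3m^2e^{-m^2(t-t_0)/2}+5$, and so $\|AB\|\le6m^2$. By (B.5), $\|A\|^2\le6m^2$. Then $\|B\|^2\le2+6m^2+N^6<9m^2$. The bounds on $A$ and $B$ in (B.4) are therefore strict.

For $t\ge t_0+\frac12m^{-3/2}$, we have $\|E\|\le6$ and hence $\sigma_{\min}(AB)\ge\omega/4$. Testing $ABB^\top A^\top$ on a bottom eigenvector of $AA^\top$ gives
$$\omega^2/16\le\sigma^2(2+N^6+\sigma^2).$$
Since $2+N^6\le\omega/8$, this forces $\sigma^2\ge\omega/8$. Substituting in (B.6), and using $|\dot\omega|\,\|E\|\le6m^2\le m^2\omega$, we obtain
$$\tfrac d{dt}\big(\omega\|E\|\big)\le-\tfrac18m^2\omega\,\big(\omega\|E\|-24\big)+3m^3\xi.$$
Set $t_1=t_0+m^{-3/2}$. We conclude that
$$\sigma^2\ge\omega/8,\qquad\|E\|\le6,\qquad\|F\|\le25m^2/\omega\qquad(t\ge t_1). \tag{B.7}$$
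Up to time $t_1$, we have $\|a\|\le2m^{-4}+3Nm^{-1/2}\le1$.

**The spare neuron.** For $t\ge t_1$, the matrix $A$ has full row rank. Choose a $C^1$ unit vector $h$ spanning its kernel, and set
$$y=B^\top h,\qquad\zeta=a^\top h.$$
Then $\|y\|^2=1+\zeta^2+O(m^{-3})$ and $|\zeta(t_1)|\le1$. Consider times up to the first at which $|\zeta|=10$.

Differentiating $Ah=0$ gives $\dot h=-A^+(Fy+\xi_1h)$, where $A^+$ is the pseudoinverse. By (B.7) and (B.2),
$$\int\|\dot h\|\,dt=O\Big(\int(m^2\omega^{-3/2}+\xi)\,dt\Big)=O(N^{-4}). \tag{B.8}$$

The continuous unit vector $\nu'=B^{-1}h/\|B^{-1}h\|$ spans $\ker(AB)$. Since $\|Z\nu'\|=\|E\nu'\|\le6$, it lies within $O(1/m)$ of $\nu$ or of $-\nu$. By continuity the sign is constant, and we make it positive by replacing $h$ with $-h$ if needed. Then (B.3) gives
$$\|\nu'-\chi e\|=O(\sqrt N\,m/\omega). \tag{B.9}$$
Also $y^\top\nu'=\|B\nu'\|>0$, because $B\nu'$ is a positive multiple of $h$.

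The component of $y$ orthogonal to $\nu'$ is
$$(AB)^+ABy=(AB)^+A\,(Dh+\zeta a).$$
By (B.5),
$$\|(AB)^+A\|^2\le\|A^\top(AA^\top)^{-2}A\|=\sigma^{-2}\le8/m.$$
So this component is $O(N^3m^{-1/2})=O(N^{-2})$, and
$$y=\|y\|\,\nu'+O(N^{-2}). \tag{B.10}$$

**Cancellation.** We have $\dot\zeta=Ne^\top y+h^\top\xi_2+a^\top\dot h$. By (B.9) and (B.10),
$$\tfrac d{dt}\sinh^{-1}\zeta=N\chi+O\Big(N^{-1}+N^{3/2}m/\omega+\xi+N^3\|\dot h\|\Big).$$
The first term integrates to at most 1 in absolute value. By (B.2) and (B.8), the error integrates to $O(1/N)$. Thus
$$|\sinh^{-1}\zeta|\le\sinh^{-1}(1)+1+O(1/N)<2.$$
So $|\zeta|<4$, the value 10 is never reached, and (B.8)–(B.10) hold for all $t\ge t_1$ in the interval.

Finally, $\|B\nu'\|\le\|y\|=O(1)$, and (B.9) gives
$$\|Be\|\le\|B\nu'\|+\|B\|\,\|\nu'-\chi e\|=O\big(1+\sqrt N\,m^2/\omega\big).$$
Integrating $\dot a=NBe+\xi_2$ with (B.2) yields $\|a\|=O(N^{5/2}\log N)<N^3$. All inequalities in (B.4) are strict, so they hold on the whole of $[t_0,\tau]$. ∎
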